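# Can Interaction Replace Memory in Belief Propagation? An Informativeness Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation recovers information about the root of a noisy $d$-ary tree exactly when the signal-to-noise ratio $\lambda$ exceeds one. Evans, Kenyon, Peres and Schulman conjectured that messages from a bounded alphabet cannot reach this threshold. Jain, Koehler, Liu and Mossel proved this for algorithms that send one message up each edge, with an undetermined polynomial dependence on the alphabet size.

We show that the barrier survives arbitrary two-way interaction. If each edge carries at most $B$ bits upward, in any number of rounds and with unlimited downward communication, then reconstruction requires $\lambda-1=\Omega(4^{-B}/B)$. This is tight up to the factor $B$. If each vertex answers one arbitrary query with one of $L$ symbols, we find the exact leading constant at every degree $d\ge2$: the threshold is $1+(1-\frac1d)\frac{\sqrt3\pi}{2}L^{-2}+o(L^{-2})$. Both proofs compare messages in the one-sided sense of the informativeness gap of Feng, Qian and Tang. However a subtree is questioned, its answers are nearly dominated by one fixed Gaussian predictor.

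## 1 Introduction

In the broadcast model, a uniformly random spin at the root of a $d$-ary tree is copied along the edges, and each copy has correlation $\theta$ with its parent. The task is to infer the root from the leaves. Belief propagation (BP) is optimal for this task. Its advantage over guessing persists at large depth if and only if $\lambda=d\theta^2>1$, the Kesten–Stigum threshold [KS66, BRZ95, EKPS00].

BP passes real numbers. Evans et al. [EKPS00] conjectured that no recursive algorithm with a bounded alphabet attains the same threshold. Jain et al. [JKLM19] proved the conjecture for update rules that are constant on each level. With $L$ symbols, they placed the shift of the threshold between $L^{-C_d}$ and $L^{-c_d}$, for unspecified exponents.

Their proof uses the fact that information flows only upward. Sibling messages are then nearly independent, so their sum becomes Gaussian and must be rounded. Both parts of this picture change when a parent can talk to its children.

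**Example 1.1.** Consider two uses of feedback on the binary tree.

- Ordinarily the right child rounds its belief, and the parent combines it with the left message and rounds again. Instead, the parent can forward the left message to the right child. That child computes the parent's belief and rounds it once, and the parent relays the result.
- Suppose each query to a child returns an independent vote worth $\pm\delta$ in log-odds. A parent that polls until the tally reaches $\pm2\delta$ can report its exact belief with one bit.

In the first case a rounding disappears. In the second, a sum of messages is neither Gaussian nor rounded. This leads to the following questions.

> *Can a protocol with boundedly many bits per edge reach the Kesten–Stigum threshold if interaction is allowed? If not, how close can it get?*

### 1.1 Main Results

We fix $d\ge2$ and charge only for upward communication. Rules may be randomized and may differ from vertex to vertex.

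**Arbitrary interaction.** Our first result extends the conjecture of Evans et al. from one-way algorithms to all interactive protocols, and identifies the exponent.

**Theorem 3.1 (Informal).** *With $B$ upward bits per edge, reconstruction is impossible if $\lambda\le1+c_d4^{-B}/B$. For large $B$, it is possible if $\lambda\ge1+3\cdot4^{-B}$.*

The number of bits needed per edge is therefore $\frac12\log_2\frac1{\lambda-1}$, up to an additive $O(\log\log\frac1{\lambda-1})$.

**The exact constant for one reply per edge.** A *single-reply* protocol is a recursive procedure that takes an arbitrary argument, calls each child at most once, and returns one of $L$ symbols. Let $\kappa=\sqrt3\pi/2$.

**Theorem 4.1 (Informal).** *For every $d\ge2$, the threshold of single-reply protocols is*
$$\lambda=1+\Big(1-\frac1d\Big)\frac{\kappa}{L^2}+o(L^{-2}).$$

The first device in Example 1.1 removes a $1/d$ fraction of the roundings. The theorem says that no other choice of queries does better.

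**Comparing by informativeness.** Under interaction, a message need not be close to Gaussian in earth mover's distance, because the parent decides what to ask. We take from Feng, Qian and Tang [FQT25] the idea of replacing that distance by a one-sided relaxation, which measures the largest advantage of one predictor over another across decision tasks. This suits feedback, since a query can hand the child any task. Proposition 3.3 shows that every predictor obtainable from a subtree has a small gap to the same Gaussian predictor. We can then substitute that Gaussian for a subtree, whatever the subtree was asked.

**What remains open.** We do not remove the factor $B$ in Theorem 3.1. For one-way algorithms at fixed $d$, our results bound the leading constant between $(1-1/d)\kappa$ and $\kappa$, but do not determine it.

### 1.2 Related Work

**Reconstruction with limited memory.** Mossel [Mos98] studied one-bit recursions. The closest work is [JKLM19]. We borrow its plan of bounding moments, proving that a near-optimal message is nearly Gaussian, and contradicting the size of its support. Gu, Roozbehani and Polyanskiy [GRP20] analyze quantized BP through channel comparisons. Kanoria and Montanari [KM11] study finite alphabets when all leaves observe a common state. These works treat one-way communication.

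**Adaptive experiments.** The product structure of transcripts, and its use with Hellinger distance, is standard in communication complexity [BJKS04] and adaptive channel discrimination [Hay09]. Lemmas 2.2 and 2.3 are versions of these arguments. Proposition 3.3 is related to Peng's central limit theorem [Pen19], in which convex test functions see only the largest available variance. Our sources are also correlated, and may be questioned in an interleaved order.

**Quantization.** The constant $\kappa$ and the point density in our construction are due to Panter and Dite [PD51]. Randomly shifting a grid is the classical device of dithering. Accumulation of quantization error along a tree appears in [YGK17].

## 2 Preliminaries

### 2.1 Broadcasting and Protocols

Consider the complete $d$-ary tree of height $n$, and let $0<\theta<1$. The root spin is uniform in $\{\pm1\}$. Each other spin $\sigma_v$ equals its parent's spin with probability $(1+\theta)/2$, independently across edges.

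Each vertex hosts a processor with private coins and unlimited computation and storage. Only leaves know their spins. A referee sits above the root. When a processor receives a query from its parent, it may adaptively query its children, and it then replies. Queries come from a finite set of arbitrary size.

- In a **$B$-bit interactive protocol**, each processor is queried at most $B$ times and each reply is one bit. We put $L=2^B$.
- In an **$L$-symbol single-reply protocol**, each processor is queried at most once and has $L$ possible replies. The protocol is **one-way** if all queries are empty.

The first class includes synchronous protocols that schedule at most $B$ upward bits per edge: buffer the downward messages, and compute each upward bit when it is needed. Public coins can be sent down by the referee. The *advantage* is the probability that the referee guesses the root spin, minus $1/2$.

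**Sources and controllers.** Seen from above, a subtree is a *source* with a hidden top spin $\sigma$. For a history $h$ of queries and replies, write the probability of those replies to those queries as
$$p(h\mid\sigma)=p(h)\,(1+\sigma S(h)).$$
A *strategy* $\pi$ chooses the queries and when to stop. Under any strategy, $S(h)$ is the posterior mean of $\sigma$. It evolves as a martingale started at zero, and we call its final value the *predictor*. Suprema of expectations over strategies may be restricted to deterministic strategies. For these, the predictor takes at most $L$ values.

A *controller* queries several sources in any order. For example, the referee and all processors above a given level form a controller. Given the spins of the sources, its transcript $\omega$, which includes its coins, has probability
$$c(\omega)\prod_u p_u(h_u\mid\sigma_u), \tag{1}$$
where $c$ does not depend on the spins. We use three consequences.

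First, the posterior mean of the root is computed from the values $y_u=S_u(h_u)$ by the usual BP recursion
$$\operatorname{artanh}y_v=\sum_{w\text{ child of }v}\operatorname{artanh}(\theta y_w).$$

Second, $t\mapsto\operatorname{artanh}(\theta\tanh t)$ is $\theta$-Lipschitz. So changing one value at depth $k$ from $s$ to $s'$ changes the root value by at most
$$\theta^k|g(s)-g(s')|,\qquad g(s)=\theta^{-1}\operatorname{artanh}(\theta s). \tag{2}$$

Third, for any function $f\ge0$ of the history of one source,
$$\mathbb E f(h_u)\le2\sup_\pi\mathbb E_\pi f. \tag{3}$$
Indeed, condition on all spins and coins outside the subtree of $u$. The controller becomes a strategy for $u$, and a history has weight $p(h)(1\pm\theta S(h))\le2p(h)$.

### 2.2 Informativeness and Quantization

For bounded random variables with equal means, the *informativeness gap* $\mathrm{InfoGap}[X,Y]$ is the supremum of $\mathbb EU(X)-\mathbb EU(Y)$ over convex 1-Lipschitz functions $U$.

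**Fact 2.1** ([FQT25]). *With the infimum taken over couplings,*
$$\mathrm{InfoGap}[X,Y]=\inf\mathbb E\big|X-\mathbb E[Y\mid X]\big|=2\max_t\big(\mathbb E(t-X)^+-\mathbb E(t-Y)^+\big).$$

We write $X\preceq Y$ when the gap is zero. This is the classical Blackwell, or convex, order. It holds exactly when some coupling has $\mathbb E[Y\mid X]=X$ [Bla53, Str65], and it is preserved by scaling and by independent sums.

We keep track of information through the functions
$$\psi(s)=2\big(1-\sqrt{1-s^2}\big),\qquad \varphi(s)=\theta^{-2}\psi(\theta s),\qquad \Phi(X)=\mathbb E\varphi(X).$$
For a source $u$, let $\Phi_u=\sup_\pi\Phi(S_u)$. The power series show that $\varphi\le\psi$. When $\theta^2\le0.55$, they also give, with absolute constants,
$$s^2\le\varphi(s)\le s^2+Cs^4,\qquad \psi\ge\varphi+c\varphi^2,\qquad 2\le\varphi''\le C.$$
In particular, if $\mathbb E[Y\mid X]=X$, then
$$\mathbb E(Y-X)^2\le\Phi(Y)-\Phi(X)\le C\,\mathbb E(Y-X)^2. \tag{4}$$

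The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $w_u\ge0$ be a function on the histories of source $u$. For a deterministic strategy $\pi$, let $w_u(\pi)$ be its sum over the final histories of $\pi$. Every controller satisfies*
$$\prod_u\min_\pi w_u(\pi)\le\sum_\omega c(\omega)\prod_u w_u(h_u)\le\prod_u\max_\pi w_u(\pi).$$

**Lemma 2.3.** *Place sources at the leaves of a finite broadcast tree. Let $Z$ be the posterior mean of the spin at an internal vertex $b$, given a controller's transcript. Then*
$$\mathbb E\psi(Z)\le\sum_u\theta^{2\operatorname{dist}(b,u)}\Phi_u.$$

Let $D_L(X)=\inf_{|A|\le L}\mathbb E\operatorname{dist}(X,A)^2$. If $X$ has a density $f$ and a finite third moment, then [GL00, Theorem 6.2]
$$L^2D_L(X)\to\tfrac1{12}\Big(\int f^{1/3}\Big)^3. \tag{5}$$
For a standard Gaussian $G$, the limit is $\kappa$.

### 2.3 Martingale Tools

For a martingale $N$ started at zero, $N^*$ denotes its maximum modulus, $[N]$ its quadratic variation, and $\langle N\rangle$ its predictable variation. We use the following standard results [Gar73, HH80].

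- **Doob and Burkholder.** For $p\ge2$, the $L^p$ norms of $N^*$, $[N]^{1/2}$ and $\langle N\rangle^{1/2}$ are at most $C_p\|N\|_p$.
- **Garsia.** If $V=V_0+N-K$ is the Doob decomposition of a nonnegative supermartingale, then $\|K\|_p\le p\|V^*\|_p$.
- **Skorokhod embedding** [HH80, Theorem A.1]. A bounded martingale $(Z_t)$ started at zero has the law of $(W_{\tau_t})$, for a Brownian motion $W$ and increasing integrable stopping times with $\mathbb E(\Delta\tau_t)^2\le C\,\mathbb E(\Delta Z_t)^4$.

## 3 The Informativeness of Interactive Protocols

**Theorem 3.1.** *For each $d\ge2$ there is $c_d>0$ with the following property. If $B\ge1$ and $\lambda\le1+c_d4^{-B}/B$, the best advantage of a $B$-bit interactive protocol decays exponentially in the height.*

*If $B$ is large enough and $\lambda\ge1+3\cdot4^{-B}$, there are $B$-bit protocols whose advantage stays bounded away from zero.*

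The second assertion is the case $r=1$ of Proposition 4.4, since $\kappa<3$.

### 3.1 Proof of Theorem 3.1

The proof has three steps. Each applies to both classes of protocols.

- Step 1 (Lemma 3.2) selects a height at which the available information is small and has controlled moments.
- Step 2 (Proposition 3.3) shows that every predictor near that height is nearly dominated by one Gaussian predictor.
- Step 3 (Lemma 3.4) deduces that a near-optimal predictor is close to Gaussian.

Let $x_n$ be the supremum of $\Phi_u$ over sources of height $n$ in the class. Lemma 2.3 gives $x_n\le\lambda x_{n-1}$, which settles the case $\lambda<1$. Assume from now on that $L$ is large and $1\le\lambda\le1+3/L^2$. Then $\theta^2\le0.55$ and $d\theta^4\le0.6$. The symbol $\lesssim$ hides constants that depend only on $d$. Put
$$\gamma=L^{-3},\qquad \eta=\lambda-1+\gamma,\qquad k=\lceil6\log_dL\rceil.$$

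Call $n\ge2k$ a *peak* if
$$x_{n-i}\le(1+\gamma)^ix_n\qquad\text{for all }0\le i\le n.$$
If there is no peak, then $(1+\gamma)^nx_n$ is bounded. The advantage, which is at most $\sqrt{x_n}/2$, then decays exponentially. So fix a peak $n$ and write $x=x_n$.

**Lemma 3.2.** *We have $x\lesssim\eta$. Every predictor at a height in $[n-2k,n]$ satisfies $\|S\|_{10}\lesssim\sqrt x$.*

*Proof.* A predictor $S$ is a conditional expectation of the posterior mean $Z$ given the conversations with the $d$ children. Lemma 2.3, Jensen's inequality and $\psi\ge\varphi+c\varphi^2$ give
$$x+cx^2\le\lambda x_{n-1}\le\lambda(1+\gamma)x.$$
This proves the first claim.

For the second, put $s_i=\theta S_i$ for the children, and define
$$F_\pm=\tfrac12\Big(\prod_i(1+s_i)\pm\prod_i(1-s_i)\Big).$$
Let $Q(\omega)=c(\omega)\prod_ip_i(h_i)$. The transcript has law $F_+Q$, and $Z=F_-/F_+$.

Suppose $s_1$ has the largest modulus, and let $r=\sum_{i\ne1}|s_i|\le d|s_1|$. Then $|F_--s_1|\lesssim r$, $|F_+-1|\lesssim r$ and $F_+\ge(1-\theta)^d$. Hence
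$$\frac{F_-^{10}}{F_+^{9}}\le\sum_is_i^{10}+C\sum_{i\ne j}|s_i|^9|s_j|.$$

Let $M_t$ be the supremum of $\mathbb ES^{10}$ at height $t$. Take expectations under $Q$, apply Lemma 2.2 to each term, and use the Hölder and Young inequalities:
$$M_t\le d\theta^{10}M_{t-1}+CM_{t-1}^{9/10}x_{t-1}^{1/2}\le0.7M_{t-1}+C'x_{t-1}^5.$$
Also $M_0\le1\le x_0^5$. The peak property and induction give $M_t\lesssim\big((1+\gamma)^{n-t}x\big)^5$. ∎

Define
$$m=\lambda^k(1+\gamma)^{2k}x=(1+O(k\eta))\,x.$$
For a Brownian motion $W$, let $\zeta$ be its hitting time of $\{\pm1\}$.

**Proposition 3.3 (Gaussian domination).** *Take any source $v$ of height in $[n-k,n]$ and any strategy. Let $Z$ be the posterior mean of $\sigma_v$ given the transcript of the controller above the descendants of $v$ at depth $k$. Then $Z$ has the law of $W_\tau$ for a stopping time $\tau\le\zeta$ with*
$$\mathbb E(\tau-m)^+\lesssim\eta x.$$

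The predictor $S$ of the source satisfies $S\preceq W_\tau$, and $W_{\tau\wedge m}\preceq W_{\zeta\wedge m}$. So the proposition gives
$$\mathrm{InfoGap}[S,W_{\zeta\wedge m}]\lesssim\sqrt{\eta x}$$
for every strategy. The earth mover's distance between these predictors can be of order $\sqrt x$.

*Proof.* We first study one source at depth $k$. We then bound the quadratic variation of the posterior mean of $\sigma_v$, and finally embed it.

**One source.** Let $Y(h)$ be the sum of the squared increments of $g(S)$ along the history $h$. Since $g'(s)^2\le1+Cs^2$, we have $Y\le(1+C(S^*)^2)[S]$. By Lemma 3.2 and the Doob and Burkholder inequalities, every strategy satisfies
$$\mathbb E_\pi Y\le(1+\gamma)^{2k}x+Cx^2,\qquad \|Y\|_5\lesssim x. \tag{6}$$

Let $V(h)$ be the largest conditional expectation of the final value of $Y$, over all continuations from $h$. Since stopping is allowed, $V\ge Y$. For a query $q$ and reply $a$, define
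$$\Delta N=V(h,q,a)-\sum_{a'}p(a'\mid h,q)\,V(h,q,a'),$$
and let $N$ be the sum of these increments. Under any deterministic strategy, $V$ is a nonnegative supermartingale with martingale part $N$. Thus, along every history,
$$Y\le V(\emptyset)+N\le(1+\gamma)^{2k}x+Cx^2+N. \tag{7}$$

Modify a strategy by switching to the optimal continuation when $V$ first exceeds $y$. Jensen's inequality and (6) give $y^5\Pr_\pi(V^*>y)\lesssim x^5$. Hence $\|V^*\|_4\lesssim x$, and Garsia's inequality gives $\|N\|_4\lesssim x$. Therefore every strategy satisfies
$$\mathbb E_\pi[N]\lesssim x^2,\qquad \mathbb E_\pi\big(\langle N\rangle\langle S\rangle\big)\lesssim x^3. \tag{8}$$
Here $[N]$ is the quadratic variation. The predictable variations are computed with the kernel $p(a\mid h,q)$, so they are functions of the history.

**All sources together.** Let $\mathcal F_t$ contain the controller's transcript through its $t$-th reply, together with its choice of the next query. Put $Z_t=\mathbb E[\sigma_v\mid\mathcal F_t]$. Only one source moves at each step. So (2) and (7) give
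$$[Z]\le\theta^{2k}\sum_uY_u\le m+Cx^2+\theta^{2k}\sum_uN_u. \tag{9}$$

The sources are correlated, so $N_u$ has a drift in this filtration. Let $b$ be the parent of $u$, and let $R_t=\mathbb E[\sigma_b\mid\mathcal F_t]$. Given $\mathcal F_t$ and $\sigma_b$, the next reply of $u$ has law
$$p(a\mid h,q)\Big(1+\frac{\sigma_b\theta\,\Delta S_u}{1+\sigma_b\theta S_u}\Big).$$
Averaging over $\sigma_b$, its law given $\mathcal F_t$ is
$$p(a\mid h,q)\,(1+\beta_t\Delta S_u),\qquad \beta_t=\frac{\theta(R_t-\theta S_u)}{1-\theta^2S_u^2}.$$
By Cauchy–Schwarz, the total absolute drift of $N_u$ is at most
$$C\,(R^*+S_u^*)\sqrt{\langle N_u\rangle\langle S_u\rangle}.$$

At most $d^{i+1}$ sources lie at distance $2i+1$ from $b$. Lemma 2.3 and Doob's inequality therefore give
$$\mathbb E(R^*)^2\lesssim x\sum_{i\ge0}d^{i+1}\theta^{4i+2}\lesssim x.$$
By (3), also $\mathbb E(S_u^*)^2\lesssim x$. Using (3) and (8), the expected absolute drift of $N_u$ is $\lesssim\sqrt x\cdot\sqrt{x^3}=x^2$.

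After the drifts are subtracted, $\sum_uN_u$ is a martingale. Its second moment is at most the expected sum of the quadratic variations $[N_u]$, which is $\lesssim d^kx^2$ by (3) and (8). Since $d^k\theta^{2k}=\lambda^k\le2$, inequality (9) yields
$$\mathbb E([Z]-m)^+\lesssim x^2+d^{-k/2}x\lesssim\eta x. \tag{10}$$

**Embedding.** Embed $(Z_t)$ in Brownian motion, and let $\tau$ be the final time. The variables $\Delta\tau_t-(\Delta Z_t)^2$ are martingale differences. Hence
$$\mathbb E(\tau-[Z])^2\lesssim\sum_t\mathbb E(\Delta Z_t)^4\le\theta^{4k}\sum_u\mathbb EY_u^2\lesssim d^{-k}x^2.$$
Together with (10), this gives the claimed bound. Finally, $\mathbb E\tau<\infty$ and $|W_\tau|\le1$, so the stopped motion stays in $[-1,1]$. Thus $\tau\le\zeta$ almost surely. ∎

**Lemma 3.4.** *A predictor at height $n$ with $\Phi(S)\ge(1-\gamma)x$ can be coupled with a standard Gaussian so that $\mathbb E(S-\sqrt x\,G)^2\lesssim k\eta x$.*

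*Proof.* By Lemma 3.2,
$$\mathbb ES^2\ge\Phi(S)-C\,\mathbb ES^4\ge(1-C'\eta)x.$$
Take $Z=W_\tau$ from Proposition 3.3. Then $\mathbb E[Z\mid S]=S$, and
$$\mathbb ES^2\le\mathbb EZ^2=\mathbb E\tau\le m+C\eta x.$$
So $\mathbb E(Z-S)^2\lesssim k\eta x$. Moreover,
$$\mathbb E(W_\tau-W_m)^2=\mathbb E|\tau-m|=m-\mathbb E\tau+2\,\mathbb E(\tau-m)^+\lesssim k\eta x.$$
Set $G=W_m/\sqrt m$ and use the triangle inequality. ∎

*Proof of Theorem 3.1.* Suppose there is a peak. Choose $S$ as in Lemma 3.4 with a deterministic strategy, so that it takes at most $L$ values. By (5),
$$L^{-2}\lesssim D_L(G)\lesssim k\eta.$$
For large $L$, this forces $\lambda-1\gtrsim1/(L^2\log L)$. Below that value there is no peak, and the advantage decays exponentially. The finitely many small values of $B$ are covered by decreasing $c_d$, since a $B$-bit protocol is also a $(B+1)$-bit protocol. ∎

## 4 The Informativeness of Single-Reply Protocols

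**Theorem 4.1.** *Fix $d\ge2$ and $\varepsilon>0$, and let $L$ be large enough.*

1. *If $\lambda\le1+\big((1-\frac1d)\kappa-\varepsilon\big)L^{-2}$, the best advantage of an $L$-symbol single-reply protocol decays exponentially in the height.*
2. *If $\lambda\ge1+\big((1-\frac1d)\kappa+\varepsilon\big)L^{-2}$, then at every height some such protocol has advantage at least $L^{-3}/2$.*

Section 3 loses a logarithm because it charges one rounding to $k$ whole levels. Here we charge it to a single path, whose total weight is about $1+d^{-1}+d^{-2}+\cdots=d/(d-1)$.

### 4.1 Proof of the Impossibility Part

Keep the notation of Section 3, and suppose that $n$ is a peak. Fix a protocol whose predictor $S$ takes at most $L$ values and has $\Phi(S)\ge(1-\gamma)x$. By adding calls whose replies are ignored, assume that every processor calls all its children.

**Substituting a Gaussian.** The *spine* starts at the root and always moves to the child called last. Let $j=\lceil\log_dL\rceil$, so that $\theta^{2j}$ is of order $1/L$. Let $w$ be the spine vertex at depth $j$. Let $\xi$ be everything seen by the spine processors above $w$, up to and including the query to $w$.

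Given $\xi$ and $\sigma_w$, the subtree of $w$ is a fresh source with a known query. Apply Proposition 3.3 to it, and set
$$Z=W_\tau,\qquad Z'=W_{\tau\wedge m},\qquad Z''=W_{\zeta\wedge m}.$$
For this source on its own, $(\sigma_w,Z)$ has the law of $(W_\zeta,W_\tau)$. We may therefore generate $(Z',Z'')$ from their Brownian conditional law given this pair.

Let $f_\xi(z)$ be the BP value at the root when $w$ has value $z$ and the other children along the spine have the values recorded in $\xi$. Define
$$X=f_\xi(Z),\qquad X'=f_\xi(Z'),\qquad X''=f_\xi(Z'').$$
By (1) and optional stopping, these are the posterior means of the root given $(\xi,Z,Z')$, $(\xi,Z')$ and $(\xi,Z',Z'')$, respectively. The root's reply depends only on $\xi$, the transcript that defines $Z$, and fresh coins. Hence
$$\mathbb E[X\mid S]=S,\qquad \mathbb E[X\mid X']=X'=\mathbb E[X''\mid X']. \tag{11}$$

Conditioning on $\xi$ tilts the Brownian law by a factor $1+bW_\zeta\le2$, where $b=\mathbb E[\sigma_w\mid\xi]$. So (2) and Proposition 3.3 give
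$$\mathbb E(X-X')^2\lesssim\theta^{2j}\eta x\lesssim xL^{-3}. \tag{12}$$

**Lemma 4.2.** *We have $\mathbb E(X''-S)^2\lesssim xL^{-2}$ and*
$$D_L(X'')\le x\Big(\frac{\lambda-1}{1-\theta^2}+o(L^{-2})\Big).$$

*Proof.* Regard a spine vertex at depth $i$ as an expanded source that returns $Z''$ and the part of $\xi$ produced at or below it. Let $\Psi_i$ be the largest value of $\Phi$ over such sources and their queries. Then
$$\Psi_j\le m+Cm^2=(1+O(k\eta))x.$$

A spine vertex makes $d-1$ ordinary calls and then one expanded call, each to a fresh subtree. Treat the name of the child as part of the query. Lemma 2.3, with an integral over the real-valued last reply, gives
$$\Psi_i\le\theta^2\big((d-1)x_{n-i-1}+\Psi_{i+1}\big).$$
Now use the peak property and the identity
$$(d-1)\sum_{i=1}^j\theta^{2i}+\theta^{2j}=1+(\lambda-1)\sum_{i=0}^{j-1}\theta^{2i}. \tag{13}$$
Both $j\gamma$ and $\theta^{2j}k\eta$ are $o(L^{-2})$. Therefore
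$$\Delta:=\Phi(X'')-\Phi(S)\le x\Big(\frac{\lambda-1}{1-\theta^2}+o(L^{-2})\Big).$$

On the other hand, (4), (11) and (12) give
$$\begin{aligned}\Delta&=[\Phi(X'')-\Phi(X')]-[\Phi(X)-\Phi(X')]+[\Phi(X)-\Phi(S)]\\&\ge\mathbb E(X''-X')^2+\mathbb E(X-S)^2-O(xL^{-3}).\end{aligned}$$
Both expectations are thus $O(xL^{-2})$. With (12), this proves the first claim.

For the second, approximate $X''$ by a quantization of $X'$. Since $X''-X'$ is orthogonal to functions of $X'$, and $S$ takes at most $L$ values,
$$\begin{aligned}D_L(X'')&\le\mathbb E(X''-X')^2+D_L(X')\\&\le\mathbb E(X''-X')^2+\big(\|X'-X\|_2+\|X-S\|_2\big)^2\le\Delta+O(xL^{-5/2}).\qquad∎\end{aligned}$$

**Lemma 4.3.** *As $L\to\infty$, the law of $Y=X''/\sqrt x$ converges to the standard Gaussian in total variation. Consequently $D_L(X'')\ge(\kappa-o(1))xL^{-2}$.*

*Proof.* **Smoothness at scale $\theta^j$.** Given $\xi$, the law of $Z''$ is that of $W_{\zeta\wedge m}$ tilted by $1+bz$. We have $m\to0$, $m/x\to1$ and $\Pr(\zeta<m)\le m$. So this law is within $o(1)$ of $N(0,x)$ in total variation, uniformly in $\xi$.

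Call $\xi$ *good* if the predictors of all $(d-1)j$ off-spine replies have modulus at most $L^{-1/2}$. By the argument for (3), each has second moment $O(x)$. Hence $\xi$ is good with probability $1-O(jLx)=1-o(1)$.

Suppose $\xi$ is good and $|z|\le L^{-1/2}$. By (2), the BP values $y_0,\dots,y_j=z$ along the spine are all $O(L^{-1/2})$. Thus
$$f_\xi'(z)=\prod_{i<j}\frac{\theta(1-y_i^2)}{1-\theta^2y_{i+1}^2}=\theta^j\big(1+O(j/L)\big).$$
Since $L^{-1/2}/\sqrt x\to\infty$, the change of variables formula and Scheffé's lemma apply. They show that $Y$ is within $o(1)$ in total variation of
$$f_\xi(0)/\sqrt x+\theta^jG_0,$$
where $G_0$ is a standard Gaussian independent of $\xi$.

**Closeness at a finer scale.** By Lemmas 3.4 and 4.2, there is a coupling with $\mathbb E|Y-G|\lesssim\sqrt{\log L}/L$. Let $H\sim N(0,L^{-3/2})$ be independent of everything else. Its standard deviation $L^{-3/4}$ is $o(\theta^j)$, so the previous paragraph gives $\mathrm{TV}(Y,Y+H)=o(1)$. Also
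$$\mathrm{TV}(Y+H,G+H)\le L^{3/4}\,\mathbb E|Y-G|=o(1),\qquad \mathrm{TV}(G+H,G)=o(1).$$
This proves convergence in total variation.

**Quantization.** Fix $a,\delta>0$. Given a set $A$ of at most $L$ points, add $\lceil\delta L\rceil$ equally spaced points of $[-a,a]$ to obtain $A'$. On that interval, $L^2\operatorname{dist}(\cdot,A')^2$ is bounded independently of $L$ and $A$. Let $f$ be the Gaussian density. Convergence in total variation, followed by (5) for the Gaussian conditioned on $[-a,a]$, gives
$$\begin{aligned}L^2\,\mathbb E\operatorname{dist}(Y,A)^2&\ge L^2\,\mathbb E\big[\operatorname{dist}(G,A')^2;\,|G|\le a\big]-o(1)\\&\ge\frac{\big(\int_{-a}^af^{1/3}\big)^3}{12(1+\delta)^2}-o(1).\end{aligned}$$
Let $\delta\to0$ and $a\to\infty$. ∎

*Proof of Theorem 4.1(1).* If a peak exists, Lemmas 4.2 and 4.3 give
$$\lambda-1\ge(1-\theta^2)(\kappa-o(1))L^{-2}.$$
Since $\theta^2\to1/d$, this contradicts the hypothesis for large $L$. ∎

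### 4.2 A Matching Protocol

Theorem 4.1(2) follows from the next proposition by taking $r$ large.

**Proposition 4.4.** *Fix $d\ge2$, $r\ge1$ and $\varepsilon>0$. Suppose $L$ is large enough and*
$$(\lambda-1)\sum_{i<r}d^{-i}\ge(\kappa+2\varepsilon)L^{-2}.$$
*Then at every height there is an $L$-symbol single-reply protocol with advantage at least $L^{-3}/2$. Its queries contain at most $rd$ symbols, and it is one-way when $r=1$.*

We use two lemmas, proved in Appendix B.

**Lemma 4.5.** *Suppose two observations are independent given a spin, and their predictors have symmetric laws on $(-1,1)$. Their joint predictor $Z$ satisfies $Z\preceq S_1+S_2$, where $S_1,S_2$ are independent and have those laws.*

**Lemma 4.6.** *Fix $p\ge3$. Let $U(y)=\sum_{i=0}^p(y^2/3)^i/i!$ and fix $I>\int_{\mathbb R}U^{-1/2}$. For large $L$, there is a random symmetric set $A\ni0$ of at most $L$ points such that*
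$$\mathbb E\operatorname{dist}(y,A)^2\le\frac{I^2\,U(y)}{12L^2}\qquad\text{for all }y.$$

Thus the rounding error is bounded by a convex payoff, which the Blackwell order controls.

*Proof of Proposition 4.4.* As $p\to\infty$, dominated convergence gives $\int U^{-1/2}\to\int e^{-y^2/6}\,dy=\sqrt{6\pi}$. Also $\mathbb EU(G)\le\mathbb Ee^{G^2/3}=\sqrt3$. So we can fix $p$, $I$ and $\rho>1$ with
$$I^2\rho^p\sqrt3/12<\kappa+\varepsilon.$$
In this proof, put $x=L^{-3}$.

**The protocol.** Certain vertices are *heads*, starting with the root. A head of height $t\ge1$ begins a chain of $\min(r,t)$ vertices that follows last children. All children of chain vertices that lie off the chain are heads. We call them the chain's *inputs*.

Heads receive empty queries. Each chain vertex collects the replies of its inputs and passes all replies gathered so far down the chain. The last chain vertex computes the posterior mean $Z$ of the head's spin and encodes it as described below. The resulting symbol is relayed back up. A leaf replies with a noisy copy of its spin whose predictor is $\pm\sqrt{2x}$.

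We maintain three properties for the reply of each head $u$:

- flipping $\sigma_u$ negates the reply in law;
- its predictor has variance $x_u=x$, or $x_u=2x$ at a leaf;
- $\mathbb E(S_u/\sqrt{x_u})^{2i}\le\rho^{i-1}\,\mathbb EG^{2i}$ for $1\le i\le p$.

They hold at the leaves. Consider a head whose inputs satisfy them.

**Variance before rounding.** Let $|u|$ be the depth of input $u$ below the head, and put $\nu=\sum_u\theta^{2|u|}x_u$. If $t>r$, identity (13) gives $\nu/x=1+(\lambda-1)\sum_{i<r}\theta^{2i}$. If $t\le r$, the extra variance at the leaves gives $\nu/x\ge\lambda+d^{-r}$. In both cases, for large $L$,
$$\nu\ge\lambda x,\qquad \nu\ge\big(1+(\kappa+2\varepsilon)L^{-2}\big)x. \tag{14}$$

Let $T=\sum_u\theta^{|u|}S_u$. Since $\mathbb E[S_u\mid\sigma_u]=x_u\sigma_u$, we have $\mathbb E[ZT]=\nu$ and $\mathbb ET^2\le\nu+4(rdx)^2$. Cauchy–Schwarz gives
$$\mathbb EZ^2\ge\nu-4(rdx)^2.$$

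**Higher moments.** Repeated use of Lemma 4.5 gives $Z/\sqrt\nu\preceq\sum_uw_uX_u$. Here the $X_u$ are independent copies of $S_u/\sqrt{x_u}$, and $w_u^2=\theta^{2|u|}x_u/\nu$. We have $\sum_uw_u^2=1$ and $w_u^2\le1/2$. The last bound follows from $\nu\ge\lambda x$ for internal inputs, while leaf inputs come in a group of $d$ with equal weights.

Expand the $2i$-th moment of the sum, for $2\le i\le p$. A term involving $\ell$ distinct variables is at most $\rho^{i-\ell}$ times its Gaussian counterpart. The Gaussian terms with $\ell=1$ make up a fraction $\sum_uw_u^{2i}\le1/2$ of $\mathbb EG^{2i}$. Therefore
$$\mathbb E(Z/\sqrt\nu)^{2i}\le\frac{1+\rho^{-1}}2\,\rho^{i-1}\,\mathbb EG^{2i}. \tag{15}$$
Together with $\mathbb EZ^2\le\nu$, this gives $\mathbb EU(Z/\sqrt\nu)\le\rho^p\sqrt3$.

**Rounding.** By Lemma 4.6, some fixed symmetric set $A$ has
$$\mathbb E\operatorname{dist}(Z/\sqrt\nu,A)^2\le I^2\rho^p\sqrt3/(12L^2).$$
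Round $Z/\sqrt\nu$ to the nearest point of $A$, breaking ties toward zero. The predictor $S$ of this symbol is the conditional expectation of $Z$ given the symbol. For large $L$, (14) yields
$$\mathbb ES^2\ge\nu\big(1-(\kappa+\varepsilon)L^{-2}\big)\ge x.$$

Since $S\preceq Z$, bound (15) also holds for $S$. Normalizing by $\|S\|_2$ in place of $\sqrt\nu$ costs a factor $1+O(L^{-2})$. The factor $(1+\rho^{-1})/2<1$ absorbs this.

Finally, negate the symbol with a suitable probability. This scales the predictor so that its variance is exactly $x$, and it leaves the normalized moments unchanged. All three properties now hold. At the root, the advantage is $\mathbb E|S|/2\ge x/2$. ∎

## A Missing Proofs in Section 2

*Proof of Lemma 2.2.* By averaging over coins, we may assume that the controller is deterministic. Define by backward induction
$$\bar w_u(h)=\max\Big\{w_u(h),\ \max_q\sum_a\bar w_u(h,q,a)\Big\},$$
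omitting the second option when no query is left. Then $\bar w_u(\emptyset)=\max_\pi w_u(\pi)$.

Grow the controller's decision tree one query at a time, and sum $\prod_u\bar w_u(h_u)$ over its current leaves. A query changes only one factor, so it cannot increase this sum. The sum starts at $\prod_u\bar w_u(\emptyset)$, and at the end it is at least the quantity to be bounded. The lower bound follows in the same way, with minima in place of maxima. ∎

*Proof of Lemma 2.3.* The broadcast law does not depend on the choice of root, so root the tree at $b$. Pool the sources in each branch $i$ into one source, whose spin is that of the corresponding neighbor of $b$.

Given $\sigma_b=\pm1$, a history of this source has weight $p(h)(1\pm\theta S(h))$. Apply Lemma 2.2 to the geometric mean of these two weights, $w_i(h)=p(h)\sqrt{1-\theta^2S(h)^2}$. This gives
$$1-\tfrac12\mathbb E\psi(Z)=\mathbb E\sqrt{1-Z^2}\ge\prod_i\Big(1-\tfrac12\theta^2\Phi_i\Big)\ge1-\tfrac12\theta^2\sum_i\Phi_i.$$
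Since $\varphi\le\psi$, induction over the branches completes the proof. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.5.* The joint law of the two predictors has density $1+s_1s_2$ with respect to the product law, and $Z=(s_1+s_2)/(1+s_1s_2)$. By symmetry, the pair of moduli has the same distribution under both laws. So condition on moduli $a\ge b\ge0$. For $t\ge0$,
$$4\,\mathbb E(Z-t)^+=\big(a+b-t(1+ab)\big)^++\big(a-b-t(1-ab)\big)^+.$$
Since $\frac{a-b}{1-ab}\le a\le\frac{a+b}{1+ab}$, the second term is positive only if the first is. The sum is therefore at most
$$\max\{0,\ a+b-t,\ 2a-2t\}=4\,\mathbb E(S_1+S_2-t)^+.$$
Both variables are symmetric, so the comparison extends to all $t$. By Fact 2.1, $\mathrm{InfoGap}[Z,S_1+S_2]=0$. ∎

*Proof of Lemma 4.6.* Let $\delta=I/L$ and $\ell=L^{-1/4}$. Since $U(y)\ge y^6/162$, there is $J=O(L^{3/4})$ such that $y^2\le\delta^2U(y)/12$ whenever $|y|\ge J\ell$. The point $0$ handles these values of $y$.

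For each $0\le i<J$, take a uniformly shifted grid with spacing $\delta_i=\delta\sqrt{U(i\ell)}$. Keep its points in $[i\ell,(i+1)\ell]$, together with the nearest point on each side. For $y$ in this interval, the expected squared distance to the kept points is $\delta_i^2/12\le\delta^2U(y)/12$.

Let $A$ consist of all kept points, their negatives, and $0$. Since $U$ increases on $[0,\infty)$,
$$|A|\le1+6J+2\sum_{i<J}\frac{\ell}{\delta_i}\le1+6J+\frac LI\Big(2\ell+\int_{\mathbb R}U^{-1/2}\Big).$$
This is at most $L$ when $L$ is large. ∎
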